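# How Much Off-Policy Data Can Adversarial Imitation Learning Reuse? Tight Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy *Adversarial Imitation Learning (AIL)* trains its reward on data from the last $N$ policies. Chen et al. (2024) proved that a natural algorithm of this kind has sublinear regret over $K$ rounds when $N=o(\sqrt K)$. They suggested that a sharper analysis or better sampling weights could improve this result. We determine the worst-case regret of their algorithm, with exact gradients, on MDPs of constant size. For every window between an absolute constant and order $K/\log K$, it is $\Theta(\min\{K,\,1/\alpha+\alpha NK\})$, where $\alpha$ is the smaller of the two step sizes. Thus the $\sqrt K$ threshold is sharp for the original step sizes, and the best tuning gives $\Theta(\sqrt{NK})$. On one fixed two-armed bandit, we also show that below the threshold the regret is proportional to the mean age of the data, whatever the sampling weights. The linear regret disappears again at $N=K$, so the worst case is not monotone in the size of the buffer.

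## 1 Introduction

AIL (Ho and Ermon, 2016) learns from an expert through a repeated game. One player adjusts a reward to separate the expert from the agent, and the other improves the agent's policy under that reward. To save interactions, practical methods train the reward on a replay buffer and apply no correction for the age of the data (Kostrikov et al., 2019).

Chen et al. (2024) gave a guarantee for this practice. Their algorithm combines mirror descent policy updates with projected gradient reward updates on the $N$ latest policies. For an MDP of fixed size, its regret is $\tilde O(N\sqrt K)$. They left two questions open: whether longer windows, up to $N=K$, admit a sharper analysis, and whether non-uniform sampling weights help.

Their bound could plausibly be loose. It charges the full distribution shift in every round, while the regret depends only on the *average* visitation distribution. Stale data make the iterates oscillate, but oscillations can cancel in an average. We therefore ask: *does stale data bias the average behavior of the agent, and by how much?* Our contributions are as follows.

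1. We prove matching upper and lower bounds on the regret, for all step sizes in $(0,1]$ and all windows $N_0\le N\le cK/\log K$ (Theorem 4.6). With the original step sizes, the regret is linear throughout $\sqrt K\le N\le cK/\log K$.
2. We give a fixed two-armed bandit with unrestricted tabular rewards on which the regret is $\Theta(D\sqrt K)$. This holds for any sampling weights with mean age $D\ge D_0$ on a window $N\le c\sqrt K$ (Theorem 4.8).
3. We show that some upper limit on $N$ in the first result is necessary. With $N=K$, the unchanged algorithm has regret $o(K)$ (Proposition 4.9).

## 2 Related Work

Shani et al. (2022) introduced the regret criterion and the on-policy algorithm that Chen et al. (2024) extend. Chang et al. (2024) note that uncorrected replay lacks a guarantee and propose a boosting method instead. Zhou et al. (2026) obtain fast rates for a regularized objective. We know of no earlier lower bound on the cost of the replay window in this algorithm.

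Replay resembles delayed feedback. Against an adversary, a delay of $N$ rounds leads to regret of order $\sqrt{NK}$ (Weinberger and Ordentlich, 2002; Quanrud and Khashabi, 2015). Adibi et al. (2023) prove the corresponding upper bound for delayed gradient descent-ascent, and our upper bound adapts such standard arguments. The adversarial lower bounds do not apply here, because both players follow prescribed updates in a fixed game. Indeed, other algorithms achieve $O(N)$ regret in delayed self-play (Esposito et al., 2026).

The closest negative result is due to Fujimoto et al. (2025). They show that delay makes optimistic learning spiral outward in unconstrained matching pennies, with social regret $\Omega(\sqrt K)$. Their dynamics are linear, whereas our bias is created by the projection and is tight in both the window and the step sizes. Learners that react to a sliding window are also known to be exploitable by a suitably chosen opponent (Zapechelnyuk, 2008; Schneider and Vodrahalli, 2024). In our setting the algorithm has to generate the bad sequence itself.

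We borrow two tools from learning in games: the energy of cycling dynamics (Mertikopoulos et al., 2018), and the Lyapunov argument for continuous-time fictitious play (Harris, 1998; Hofbauer and Sorin, 2006).

## 3 Preliminaries

We write $\phi(x)=1/(1+e^{-x})$ and $\Delta y_k=y_k-y_{k-1}$. The letters $c,C$ denote positive absolute constants that may change between lines.

**Reinforcement learning.** We consider MDPs with $S$ states, $A$ actions and horizon $H$. A policy $\pi$ has state-action visitation distributions $d^\pi=(d_h^\pi)_{h\le H}$. Under a reward table $\mu$, its return is $\langle\mu,d^\pi\rangle$ and its value functions are $V_h^{\pi,\mu}$ and $Q_h^{\pi,\mu}$.

**Adversarial imitation learning.** An *instance* consists of an MDP, a Markov expert $\pi^E$, a closed convex class $\mathcal R\subseteq[0,1]^{SAH}$, and an initial reward $\mu^0\in\mathcal R$. With $g_k=d^{\pi^E}-d^{\pi^k}$, the regret is

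$$\mathrm{Regret}=\max_{\mu\in\mathcal R}\sum_{k=1}^K\langle\mu,g_k\rangle .$$

**The off-policy algorithm.** Fix a distribution $\beta$ on $\{1,\dots,N\}$, with *mean age* $D=\sum_n n\beta_n$. It is uniform unless stated otherwise. For any sequence, let $\bar g_k=\sum_n\beta_ng_{k-n}$ when $k\ge N$. When $k<N$, let $\bar g_k$ be the average of $g_0,\dots,g_{k-1}$. Starting from the uniform policy, the algorithm of Chen et al. (2024) performs

$$\mu^k=\mathrm{Proj}_{\mathcal R}\{\mu^{k-1}+\eta\bar g_k\},\qquad \pi^k_h(\cdot|s)\propto\pi_h^{k-1}(\cdot|s)\exp\{\sigma Q_h^{\pi^{k-1},\mu^k}(s,\cdot)\}.\tag{1}$$

We allow any $\eta,\sigma\in(0,1]$ and set $\alpha=\min\{\eta,\sigma\}$. The *original step sizes* are $\eta=\sqrt{SA/K}$ and $\sigma=\sqrt{2\log A/(H^2K)}$.

**Remark.** In (1), visitation distributions and values are exact, which isolates the off-policy error. Chen et al. estimate them from $B$ new trajectories per round. For a fixed instance and fixed $K$, their estimation errors and bonuses vanish on reachable states as $B\to\infty$. Our lower bounds therefore constrain every guarantee that, like theirs, holds for all $B$.

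## 4 The Cost of Off-Policy Reward Updates

Proofs not given in this section are in the Appendix.

### 4.1 Tight Regret Bounds

**Upper bound.** The off-policy error is controlled as soon as either player moves slowly.

**Lemma 4.1.** *For every instance and every $\beta$, $\mathrm{Regret}\le O(1/\alpha+\alpha DK+N)$, where the constant depends only on $S,A,H$.*

**Reduced systems.** Our examples have at most three binary decisions and two reward parameters. Fix $M\in\mathbb R^{m\times n}$ with $m\le3$ and $n\le2$. Fix also $v\in\mathbb R^m$, $w\in(0,1]^m$, $p^E\in[0,1]^m$ and a box $\mathcal Y=\prod_j[0,\Gamma_j]$. Starting from $x_0=0$ and $y_0=0$, let $p_k=\phi(x_k)$ coordinatewise and

$$y_k=\mathrm{Proj}_{\mathcal Y}\{y_{k-1}+\eta M^\top\mathrm{diag}(w)(p^E-\bar p_k)\},\qquad x_k=x_{k-1}+\sigma(v+My_k).\tag{2}$$

The regret of this system is $\max_{y\in\mathcal Y}\sum_{k=1}^K(p^E-p_k)^\top\mathrm{diag}(w)(v+My)$.

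**Lemma 4.2.** *Let $\epsilon_1,\epsilon_2>0$ be small enough in terms of $M,v,\mathcal Y$. There is an instance with $(S,A,H)=(4,2,2)$ on which (1) follows (2) with step sizes $(\epsilon_1\eta,\epsilon_2\sigma)$. Its regret is at least $2\epsilon_1\epsilon_2$ times that of (2). Its reward class is a box in which some entries are known.*

We first study the scalar system

$$y_k=\mathrm{Proj}_{[-1,y_{\max}]}\{y_{k-1}-\eta\bar e_k\},\qquad x_k=x_{k-1}+\sigma y_k,\qquad e_k=\phi(x_k)-p^E,\tag{3}$$

with $x_0=0$. When $y_{\max}=3$ and $y_0=-1$, it is (2) with $M=w=1$, $v=-1$ and $\mathcal Y=[0,4]$, after a shift of $y$. Its regret is then at least $|\sum_ke_k|$.

**Short windows.** System (3) is an oscillator. Stale data add energy in every cycle, and the projection removes it. If it removes different amounts at the two endpoints, the errors $e_k$ cannot average to zero.

**Lemma 4.3.** *There are $\delta_0,D_0>0$ such that, if $N\min\{\eta,\sqrt{\eta\sigma}\}\le\delta_0$ and $\beta$ has mean age $D\ge D_0$, then*

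$$\sum_{k=1}^Ke_k\ge c\,\alpha DK-C(1/\eta+N)$$

*in each of the following cases:*

*(a) $y_{\max}=3$, $y_0=-1$ and $p^E=1/2$;*

*(b) $y_{\max}=1$, $y_0=0$, $p^E=1/10$ and $\eta/\sigma=2/\sqrt{\log2}$.*

**Fast reward updates.** A fast reward jumps between the endpoints. The logit $x$ then follows a sawtooth that is not centered at the expert.

**Lemma 4.4.** *There is $\delta_1>0$ such that, if $N\sigma\le\delta_1$ and $N^2\eta\sigma\ge1/\delta_1$, then (3) with $y_{\max}=3$, $y_0=-1$ and $p^E=\phi(-2N\sigma)$ satisfies $\sum_{k=1}^Ke_k\ge c\,\sigma NK-CN$.*

**Long windows.** When $N\alpha$ is large, the agent can approach the expert before the buffer fills. We therefore construct an amplifier for the small remaining error. One action is played in a short burst whenever its previous burst leaves the buffer. While a burst is stored, the reward favors a second action that the expert never takes. Playing the second action enlarges the next burst. Its frequency grows geometrically and then stays above a constant.

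**Lemma 4.5.** *There are fixed $M,v,w,\mathcal Y$ and constants $\Lambda_0,\sigma_0>0$ with the following property. If $N\alpha\ge\Lambda_0$, $\sigma\le\sigma_0$ and $K\ge CN\log N$, then (2) with $p^E=(1/(4N\alpha),0,0)$ has regret at least $cK$.*

**Main result.** Let $\mathfrak R(K,N,\eta,\sigma)$ be the supremum of the regret of (1) over instances with $(S,A,H)=(4,2,2)$.

**Theorem 4.6.** *There are absolute constants $N_0,c>0$ such that, for all $\eta,\sigma\in(0,1]$ and $N_0\le N\le cK/\log K$,*

$$\mathfrak R(K,N,\eta,\sigma)=\Theta\Big(\min\Big\{K,\ \frac1\alpha+\alpha NK\Big\}\Big).$$

*Proof.* The upper bound follows from Lemma 4.1, since $N\le\sqrt{NK}\le1/\alpha+\alpha NK$ and the regret is at most $HK$.

For the lower bound, fix a constant $\epsilon\le\min\{\sigma_0,1/6\}$ small enough for Lemma 4.2 to apply to both of our systems. Write $\eta'=\epsilon_1\eta$ and $\sigma'=\epsilon_2\sigma$, with $\epsilon_1=\epsilon_2=\epsilon$ unless changed below.

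First take (3) with $y_{\max}=3$, $y_0=-1$ and $p^E=1$. Then $y_k\le-1+k\eta'$ and $x_k\le3k\sigma'$, so $x_k\le1$ for $k\le2/\alpha$. On these rounds $e_k\le-1/4$, and $e_k\le0$ always. Hence $\mathfrak R\ge c\min\{K,1/\alpha\}$.

If $N\alpha\ge\Lambda_0/\epsilon$, Lemma 4.5 gives $\mathfrak R\ge cK$. Otherwise $N\alpha$ is bounded by a constant, and there are two cases.

- If $\alpha=\eta$, reduce $\epsilon_1$ by a constant factor so that $N\eta'\le\delta_0$, and apply Lemma 4.3(a).
- If $\alpha=\sigma$, reduce $\epsilon_2$ by a constant factor so that $N\sigma'\le\delta_1$. If $N^2\eta'\sigma'\ge1/\delta_1$, apply Lemma 4.4. If not, reduce $\epsilon_1$ by a constant factor so that $N\sqrt{\eta'\sigma'}\le\delta_0$, and apply Lemma 4.3(a).

In both cases $\mathfrak R\ge c\alpha NK-C(1/\alpha+N)$. Let $C'$ be a large constant. If $\alpha NK\ge C'/\alpha$, then also $\alpha NK\ge\sqrt{C'}N$, and the first term dominates. Otherwise the bound $c\min\{K,1/\alpha\}$ suffices. ∎

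**Corollary 4.7.** *In the range of Theorem 4.6, the original step sizes give $\mathfrak R=\Theta(\min\{K,N\sqrt K\})$, and $\inf_{\eta,\sigma}\mathfrak R=\Theta(\sqrt{NK})$.*

### 4.2 Sampling Weights and Sample Efficiency

The instance in Theorem 4.6 may depend on $N,\eta,\sigma$. The $\sqrt K$ threshold already appears on a single instance with no restriction on the rewards.

**Theorem 4.8.** *Let $S=H=1$, $A=2$, $\pi^E=(9/10,1/10)$, $\mathcal R=[0,1]^2$ and $\mu^0=(1/2,1/2)$. Use the original step sizes. There are absolute constants $c,D_0>0$ such that, for every $N\le c\sqrt K$ and every $\beta$ with $D\ge D_0$,*

$$\mathrm{Regret}=\Theta(D\sqrt K).$$

*In particular, uniform weights with $N=\lfloor c\sqrt K\rfloor$ give linear regret.*

*Proof.* Call the actions $0$ and $1$. The updates preserve $\mu(0)+\mu(1)=1$. The difference $y=\mu(1)-\mu(0)$ and the policy's logit follow (3) with $y_{\max}=1$ and reward step $2\eta$. Moreover, $2\eta/\sigma=2/\sqrt{\log 2}$ and the regret equals $|\sum_ke_k|$. Apply Lemmas 4.1 and 4.3(b), increasing $D_0$ if needed. ∎

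The effective number of policies in the buffer is $N_{\rm eff}=1/\sum_n\beta_n^2$. The Markov and Cauchy–Schwarz inequalities give

$$\tfrac12\le\sum_{n\le2D}\beta_n\le\sqrt{2D/N_{\rm eff}},$$

so $D\ge N_{\rm eff}/8$. On this instance, reweighting therefore gains at most a constant factor over a uniform window of the same effective size.

Corollary 4.7 also limits the savings from reuse. Even with no estimation error, $K$ rounds with window $N$ have worst-case average regret $\Omega(\sqrt{N/K})$ for all step sizes. An on-policy learner can spend the same trajectory budget on $K/N$ rounds with batches $N$ times larger. By the case $N=1$ of Chen et al. (2024, Theorem 4.5), its average regret is $\tilde O(\sqrt{N/K})$. This comparison is for fixed $S,A,H$ and does not exclude gains in the dependence on $S$.

### 4.3 Full Replay

The amplifier depends on data leaving the buffer. If nothing is discarded, the algorithm behaves like fictitious play.

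**Proposition 4.9.** *Fix $S,A,H$ and let $N=K\to\infty$. Suppose $\sigma\to0$ and $\alpha K\to\infty$, as holds for the original step sizes. Then $\mathrm{Regret}\le o(K)$, uniformly over instances.*

## 5 Conclusion

With its original step sizes, the algorithm of Chen et al. (2024) has worst-case regret of order $N\sqrt K$ up to $N=\sqrt K$. The regret then stays linear up to windows of order $K/\log K$, and is sublinear again under full replay. Retuning gives $\sqrt{NK}$ in the range of Theorem 4.6, and no constant step sizes in $(0,1]$ do better.

Several questions remain. We have not treated windows between $K/\log K$ and $K$, lower bounds for small sample batches, or the sharp dependence on $S,A,H$. Our long-window example also uses known reward entries, and we do not know whether these are necessary.

## Appendix A: Proofs of the Results in Section 4

For any sequence $e_k$, define $m_k=\sum_{n=0}^{N-1}\big(\sum_{i>n}\beta_i\big)e_{k-n}$. Its coefficients are nonnegative and sum to $D$, and

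$$e_k-\bar e_k=\Delta m_k\qquad(k>N).\tag{4}$$

### A.1 Proof of Lemma 4.1

For $\mu\in\mathcal R$, write

$$\sum_k\langle\mu,g_k\rangle=\sum_k\langle\mu-\mu^k,\bar g_k\rangle+\sum_k\langle\mu-\mu^k,g_k-\bar g_k\rangle+\sum_k\langle\mu^k,g_k\rangle .$$

The first sum is at most $O(1/\eta)$, because projection gives

$$2\eta\langle\mu-\mu^k,\bar g_k\rangle\le\|\mu-\mu^{k-1}\|^2-\|\mu-\mu^k\|^2.\tag{5}$$

In the second sum, the first $N$ rounds contribute $O(N)$. The rest contribute $O(\sigma DK)$, since $\|\Delta g_k\|=O(\sigma)$. They also contribute $O(D+\eta DK)$, by (4), summation by parts and $\|\mu^k-\mu^{k-1}\|=O(\eta)$. So this sum is $O(N+\alpha DK)$.

For the third sum, let $Q^k=Q^{\pi^{k-1},\mu^k}$. At each step and state, the exponential update gives

$$\sigma\langle\pi^E-\pi^k,Q^k\rangle\le\mathrm{KL}(\pi^E\|\pi^{k-1})-\mathrm{KL}(\pi^E\|\pi^k).$$

The quantity $\iota_k=\langle\pi^k-\pi^{k-1},Q^k\rangle$ is nonnegative and $O(\sigma)$ at every step and state. By policy improvement, $\iota_k\le V^{\pi^k,\mu^k}-V^{\pi^{k-1},\mu^k}$. Since the reward moves by $O(\eta)$ per round, these differences telescope to $O(1+\eta K)$. Thus $\sum_k\iota_k=O(1+\alpha K)$. Policy improvement and the performance difference identity now give

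$$\sum_k\langle\mu^k,g_k\rangle\le\sum_k\langle\mu^k,g_{k-1}\rangle=\sum_{k,h}\mathbb E_{\pi^E}\langle\pi_h^E-\pi_h^{k-1},Q_h^k\rangle\le O(1/\sigma+\alpha K).\qquad∎$$

### A.2 Proof of Lemma 4.2

Set $v_i=0$ and $M_{ij}=0$ for $i>m$. The initial state is $i\le m$ with probability $2\epsilon_1w_i$, and is $4$ otherwise.

At step 1, action $a\in\{0,1\}$ in state $i$ has known reward $1/2+a\epsilon_2v_i$. It leads to state $j\le n$ with probability $1/4+a\sqrt{\epsilon_2}M_{ij}$, and otherwise to state $4$. At step 2, both rewards in state $j\le n$ range over $[0,\sqrt{\epsilon_2}\Gamma_j]$ and start at zero. All other step-2 rewards are zero. The expert takes action 1 with probability $p_i^E$ in state $i\le m$ at step 1, and is uniform elsewhere.

By symmetry, the agent stays uniform at step 2 and the two rewards in state $j$ share a value $\sqrt{\epsilon_2}y_j$. The gradient of each is $\epsilon_1\sqrt{\epsilon_2}\sum_iw_iM_{ij}(p_i^E-\bar p_{k,i})$. The two Q values in state $i$ at step 1 differ by $\epsilon_2(v+My)_i$. This gives (2) with the stated step sizes. Finally, the return gap is $2\epsilon_1\epsilon_2(p^E-p_k)^\top\mathrm{diag}(w)(v+My)$. ∎

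In A.3–A.5, the letters $a,b,s,t$ denote rounds.

### A.3 Proof of Lemma 4.3

Put $\rho=\min\{1,\sqrt{\sigma/\eta}\}$, $\tau=1/(\eta\rho)$ and $\delta=N/\tau\le\delta_0$. Here $o(1)$ refers to $\delta\to0$ and $D\to\infty$, uniformly in the other parameters.

**Energy.** Let $\psi(x)=\mathrm{KL}(p^E\|\phi(x))$. Then $\psi'=\phi-p^E$, and the minimizer is $x^*=\phi^{-1}(p^E)$. Let $f_+(r)$ and $f_-(r)$ be the values of $|\psi'|$ at the solutions of $\psi=r$ to the right and left of $x^*$.

The function $\psi$ is quadratic to leading order near $x^*$ and asymptotically linear. Hence the increasing functions $f_\pm$ satisfy $f_\pm(r)=\Theta(\min\{1,\sqrt r\})$. For the same reason, $f_\pm((1+o(1))r)=(1+o(1))f_\pm(r)$ uniformly in $r$. Define

$$\Phi_k=\frac{y_k^2}2+\frac\eta\sigma\psi(x_k),\qquad I_\pm=\int_{-1}^1f_\pm\Big(\frac{\sigma(1-y^2)}{2\eta}\Big)dy=\Theta(\rho).$$

As long as $\Phi\le2$, we have

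$$|e_k|=O(\rho),\qquad|x_k-x^*|=O(\sigma\tau),\qquad|\Delta y_k|+|\Delta\Phi_k|=O(1/\tau),\qquad\eta|m_k|=O(\delta).$$

Write $\Delta y_k=-\eta\bar e_k+\chi_k$, where $\chi_k$ is the correction made by the projection. While $\Phi\le2$, it acts only at $y_k=\pm1$. Thus $y_k\chi_k=-|\chi_k|$, and $\chi_k\ne0$ implies $\Phi_k\ge1/2$. By the mean value theorem,

$$\Delta\Phi_k=-|\chi_k|+\eta y_k(e_k-\bar e_k)+O\big((\Delta y_k)^2+\eta|\Delta e_k|\big).$$

Set $\tilde\Phi_k=\Phi_k-\eta y_km_k=\Phi_k+O(\delta)$. By (4), for $k>N$,

$$\Delta\tilde\Phi_k=-|\chi_k|-\eta m_{k-1}\Delta y_k+O\big((\Delta y_k)^2+\eta|\Delta e_k|\big).\tag{6}$$

**One half-cycle.** Call $t$ a *crossing* if exactly one of $e_{t-1},e_t$ is positive. At a crossing $|x_t-x^*|\le3\sigma$, so $\Phi_t=y_t^2/2+O(1/\tau)$.

Consider a crossing $s$ with $|\Phi_s-1/2|\le\sqrt\delta$, and suppose $\Phi\le2$ up to round $s$. In the next $N$ rounds, $y$ has total variation $O(\delta)$. From then until the next crossing $t$, the sign of $\bar e$ is constant and $y$ is monotone. So $y$ has total variation $O(1)$ and changes sign at most once. It follows that $e$ has total variation $O(\rho)$.

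On any part of this half-cycle, the error terms in (6) therefore sum to $O(1/\tau)$, and the terms $\eta m_{k-1}\Delta y_k$ sum to $O(\delta)$. Rounds $k\le N$ contribute $O(\delta)$ in total. Hence

$$\Phi_{t'}-\Phi_{s'}=-\sum_{s'<k\le t'}|\chi_k|+O(\delta)\qquad(s\le s'\le t'\le t).\tag{7}$$

Apply (7) from $s$ for an upper bound. For a lower bound, apply it from the latest round with $\chi_k\neq0$, or from $s$ if there is none. This gives $\Phi=1/2+o(1)$ throughout, so the condition $\Phi\le2$ persists.

Fix $\varepsilon>0$ and suppose $|y_k|\le1-\varepsilon$. In the preceding $N$ rounds, $y=y_k+O(\delta)$. Those rounds thus lie in the same half-cycle, and on them

$$|e|=(1+o(1))\,f_\pm\big(\sigma(1-y_k^2)/(2\eta)\big),$$

where $\pm$ is the sign of $e$. This has two consequences.

First, $|\Delta y_k|\ge c/\tau$ while $|y_k|\le1/2$. At other times, $x$ moves at speed at least $\sigma/2$ in an interval of length $O(\sigma\tau)$. Hence the next crossing exists, $t-s=\Theta(\tau)$, and $y_t=-y_s+o(1)$.

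Second, over the rounds with $|y_k|\le1-\varepsilon$, the sum $-D^{-1}\sum m_{k-1}\Delta y_k$ is, up to a factor $1+o(1)$, a Riemann sum for the integrand of $I_\pm$. That integrand is unimodal and $O(\rho)$, so the discretization error is $o(\rho)$. The other rounds contribute $O((\varepsilon+o(1))\rho)$. Since $\varepsilon$ is arbitrary and $1/\tau=o(\eta D\rho)$, summing (6) gives, for $s\ge N$,

$$\tilde\Phi_t-\tilde\Phi_s+\sum_{s<k\le t}|\chi_k|=\eta D\,(I_\pm+o(\rho)).\tag{8}$$

**Case (a).** Treat round 0 as a downward crossing, with $\Phi_0=1/2$. We show by induction that $\Phi=1/2+O(\delta)$ at every crossing, with a uniform constant.

For the upper bound, $y\in[-1,0)$ at every downward crossing, and (7) carries the resulting bound to the next crossing. For the lower bound, (7) gives $\tilde\Phi\ge1/2-O(\delta)$ at the end of the first half-cycle and of any half-cycle in which the projection acts. In every other half-cycle, $\tilde\Phi$ increases by (8).

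The endpoint $3$ is thus never reached, and all $\chi_k$ are nonnegative. Summing (8) gives $\sum_{k\le K}\chi_k\ge c\eta D\rho K/\tau-C$. The claim follows from

$$\rho/\tau=\alpha,\qquad \eta\sum_k\bar e_k=y_0-y_K+\sum_k\chi_k,\qquad \sum_k(e_k-\bar e_k)=O(N).$$

**Case (b).** Now $\rho$ and $I_\pm$ are constants. As a function of $|e|$, the potential has derivative $|e|/(q(1-q))$, where $q=1/10\pm|e|$. For $0<|e|<1/10$, this derivative is smaller on the right. So $f_+>f_-$ and $I_+>I_-$.

Initially $\Phi_0\in(0.88,0.89)$. Until the first crossing, $x$ and $y$ are nonincreasing, so (7) and the $O(\tau)$ duration bound hold as above. At that crossing $\Phi\le1/2+o(1)$. The projection must therefore have acted, and $y=-1$ there.

Within $N$ rounds of any crossing, $|e|=O(N\sigma)=O(\delta)$. Hence $\tilde\Phi=y^2/2+o(\eta D)$ at crossings. Corrections at the endpoint where a half-cycle starts are caused only by errors from the preceding $N$ rounds. Those errors have total remaining weight at most $D$, so these corrections total $O(\eta D\delta)=o(\eta D)$.

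Suppose $|y_s|=1$. Since $|y_t|\le1$, equation (8) forces a correction at the opposite endpoint, and monotonicity gives $y_t=-y_s$. By induction this holds in every half-cycle. Equation (8) then shows that each full cycle has

$$\sum\bar e_k=\eta^{-1}\sum\chi_k=D(I_+-I_-+o(1))\ge cD.$$

There are at least $cK/\tau-C$ full cycles, and the remaining rounds contribute $O(\tau)=O(1/\eta)$. Replacing $\bar e$ by $e$ costs $O(N)$. ∎

### A.4 Proof of Lemma 4.4

Consider any sequence of parameters with $N\sigma\to0$ and $N^2\eta\sigma\to\infty$. Then $N\to\infty$. Call $t$ a *renewal* if $y_k=-1$ on $[t-N,t]$ and $\bar e_t\ge0>\bar e_{t+1}$. Since $x^*=-2N\sigma$, a renewal occurs by round $3N+1$.

Starting from any renewal $t$, interpolate $X(r)=(x_{t+rN}-x^*)/(N\sigma)$ on $[-1,3]$. These functions are bounded and 3-Lipschitz. Consider any subsequential limit, and let $\bar X(r)=\int_{r-1}^rX$. Uniformly on this interval,

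$$e_{t+rN}=N\sigma\,(X(r)/4+o(1)).$$

The renewal condition therefore gives $X(r)=-r-1/2$ on $[-1,0]$. Since $N^2\eta\sigma\to\infty$, the reward reaches an endpoint in $o(N)$ rounds wherever $\bar X\ne0$. Thus $X'=3$ where $\bar X<0$, and $X'=-1$ where $\bar X>0$.

The function $\bar X$ is continuously differentiable, with $\bar X(0)=0$ and $\bar X'(0)=-1$. So $X'=3$ and $\bar X=2r^2-r$ until $r=1/2$. At that point $X=1$ and $\bar X'=1$. Then $X'=-1$ until the next zero of $\bar X$, and

$$\bar X(r)=\begin{cases}r-\frac12,&\frac12\le r\le1,\\ 2-r-2(\frac32-r)^2,&1\le r\le\frac32,\\ 2-r,&\frac32\le r\le2.\end{cases}$$

That zero is $r=2$, where $\bar X'=-1$. Another renewal therefore occurs after $(2+o(1))N$ rounds. Since $\int_0^2X=1/2$, the errors between the two renewals sum to $(1/8+o(1))N^2\sigma$.

The sequence and the renewals were arbitrary, so these estimates are uniform for small $\delta_1$. Summing over renewals proves the lemma. ∎

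### A.5 Proof of Lemma 4.5

Choose a large constant $\lambda$, and then a much larger constant $\kappa$. Put $\gamma=\lambda^{-3}$, $\theta=\kappa^{-3}$ and $\sigma_0=1/(2\kappa)$. Take

$$M=\begin{pmatrix}1&-\gamma\\-1&1\\0&\gamma\end{pmatrix},\quad v=(-1,-1,-\tfrac12),\quad w=(1,\theta,1),\quad\mathcal Y=[0,\kappa]\times[0,\lambda].$$

Call the two reward parameters $y,z$. Let $(U_k,W_k,T_k)=N\bar p_k$ and $\ell_0=1/(4\alpha)$. Before projection, the updates are

$$\Delta y=\tfrac\eta N(\ell_0+\theta W-U),\qquad\Delta z=\tfrac\eta N\big(\gamma(U-\ell_0-T)-\theta W\big),$$

$$\Delta x^1=\sigma(y-1-\gamma z),\qquad\Delta x^2=\sigma(z-1-y),\qquad\Delta x^3=\sigma(\gamma z-\tfrac12).$$

Coordinate 1 produces the bursts, and coordinate 2 is the amplified error. Coordinate 3 only keeps $z$ at zero during the start.

Below, $c,C$ do not depend on $\lambda,\kappa$. The notation $o(\cdot)$ refers to $\Lambda=N\alpha\to\infty$ with $\lambda,\kappa$ fixed. Set $\omega=\Lambda^{1/4}$ and $R=\sqrt{N/\eta}$. Then $\ell_0$, $R$ and $\omega/\sigma$ are all $o(N)$.

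The *mass* of a coordinate on a set of rounds is the sum of its probabilities there. A mass is *negligible* if it is $O(e^{-\omega}/\sigma)$, and hence $o(\ell_0)$. This holds if the logit stays below $1-\omega$ while moving monotonically at speed at least $c\sigma$. It also holds if the logit stays below $-c\sigma N$ for $O(N)$ rounds.

We first analyze a single burst.

**Lemma A.1.** *Let $\Gamma\in\{\lambda,\kappa\}$, $1\le r=o(N)$ and $\ell\ge1/(4\sigma)$. Suppose that for $k>a$,*

$$\zeta_k=\mathrm{Proj}_{[0,\Gamma]}\Big\{\zeta_{k-1}+\frac{\ell_k-G_k}{r^2}\Big\},\qquad\Delta\xi_k=\sigma(\zeta_k-f_k),\qquad G_k=\sum_{a\le j<k}\phi(\xi_j),$$

*where $\ell_k\in[\ell/2,2\ell]$ and $f_k\in[1,9/8]$. Suppose $\xi_a\in[-\omega,1-\omega]$. Suppose also that either $\zeta_a=\Gamma$, or $\zeta_a\ge3/2$ and $\ell=o(r)$. Then there is a round $b\le a+C\Gamma\ell+o(N)$ such that $\zeta_k=0$ for all $k\ge b$, and*

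$$-o(\sigma N)\le\xi_b\le-\omega,\qquad c(\Gamma\ell+r)\le G_b\le C(\Gamma\ell+\Gamma^2r).$$

*Proof.* Let $t$ be the first round with $\zeta_t<5/4$. It exists, since otherwise $G$ would diverge and force $\zeta$ down. We have $G_t>\ell/2$ and $\sum_{k\le t}G_k\ge r^2/4$.

Before $t$, the logit rises by at least $\sigma/8$ per round. Rounds with $\xi_{k-1}<0$ thus contribute at most $C/\sigma^2$ to this sum. There are at most $2G_t$ other rounds. So $r^2/4\le C/\sigma^2+2G_t^2\le CG_t^2$, and $G_t\ge cr$.

If $\zeta_a=\Gamma$, then $\zeta_k=\Gamma$ while $G_k\le\ell/2$. Once $G_k>\ell/2$, convexity of $\log(1+e^\xi)$ gives

$$\sigma^{-1}\log(1+e^{\xi_k})\ge\sum_{a<j\le k}\phi(\xi_{j-1})(\zeta_j-f_j)\ge\Gamma(\ell/2-1)-\tfrac98G_k.$$

For $G_k\le\Gamma\ell/9$, the right side is at least $\Gamma\ell/8\ge(\log2)/\sigma$, so $\xi_k\ge0$.

Under either hypothesis, it follows that for an absolute $c_1>0$,

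$$\xi_k\ge0\quad\text{whenever }k\ge a+8\omega/\sigma\text{ and }G_k<c_1(\Gamma\ell+r).$$

In particular, $G_\infty\ge c_1(\Gamma\ell+r)$. Also, $G$ reaches $\max\{4\ell,c_1r\}$ within $C(\ell+r+\omega/\sigma)$ rounds, at which point $\xi\ge-C\omega$.

From then on, $\zeta$ falls by at least $c/r$ per round until it reaches zero. It is permanently zero from a round $t'$ at most $C\Gamma r$ rounds later. At that round,

$$G_{t'}\le C(\ell+\Gamma r),\qquad-o(\sigma N)\le\xi_{t'}\le\sigma\Gamma(2G_{t'}+1).$$

The last bound holds because $\xi$ was nonnegative in at most $2G_{t'}$ earlier rounds. After $t'$, the logit falls by at least $\sigma$ per round, so the remaining mass is at most $C\Gamma(\ell+\Gamma r)$. Take $b$ to be the first round from $t'$ on with $\xi_b\le-\omega$. The mass after $b$ is negligible, and all the claims follow. ∎

The lemma also applies up to any round through which its hypotheses hold, since we can extend $\ell_k$ and $f_k$ by constants. We can therefore verify the hypotheses inductively while using its upper bounds.

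**Ready rounds.** Let $C_0\ge6$ be an absolute constant, fixed before $\lambda$. Call $a>N$ *ready* if the following hold.

1. We have $x_a^1\in[-\omega,1-\omega]$ and $x_a^2\ge-C_0\sigma N$, and $U_a,T_a$ are negligible.
2. Either $y_a=\kappa$, or $y_a\ge3/2$ and $\ell_0+\theta W_a=o(R)$.
3. Either $W_a\ge N/\lambda^2$, in which case we call $a$ *saturated*, or $x_a^2\le-\sigma N/4$ and coordinate 2 has negligible mass on $[a-N,a-N+N/\kappa]$.

The logit $x^3$ always falls at speed at least $3\sigma/8$. So $T$ remains negligible after the first ready round.

**The first ready round.** We claim that $z_k=0$ and $y_k\le1/4$ for $k\le N$. Inductively $x^2\le x^1\le x^3$, so $W\le U\le T$ and $z$ stays zero. If $\alpha=\eta$, then $y_k\le k\eta\ell_0/N\le1/4$. If $\alpha=\sigma$, then $y$ stays zero because

$$U_k\ge\sum_{j<N}\phi(-\sigma j)\ge(\log2-o(1))/\sigma\ge2\ell_0.$$

Thus $-\sigma k\le x_k^1\le-3\sigma k/4$ for $k\le N$.

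Let $a$ be the first round after $N$ with $x_a^1\ge-\omega$, and put $t_0=N+\lceil2\omega/\sigma\rceil$. Since $a-N\ge cN/\kappa$, we have $a>t_0$, and $T_a$ is negligible.

As long as the mass of coordinate 1 since round $N$ is negligible, $U\le T+o(\ell_0)$. Hence $z=0$ and $x^2\le x^1$. The increment of $y$ before projection is then at most $\eta\ell_0/N$. From $t_0$ on, it equals $(1-o(1))\eta\ell_0/N\ge1/(5N)$.

So $x^1$ is convex from $t_0$ on and reaches $-\omega$ by round $CN$. At every stage it lies below a chord of slope at least $c\sigma$ that ends at height $1-\omega$. Its mass therefore remains negligible up to $a$, which closes the induction. Since $x_a^1+x_a^2=-2\sigma a$ and $W_a\le U_a$, conditions 1 and 3 hold for a suitable $C_0$.

For condition 2, first suppose $\eta/\sigma\ge\sqrt\Lambda$. Then $\eta\ell_0\to\infty$, so $y$ reaches $\kappa$ in $o(N)$ rounds and $y_a=\kappa$. Otherwise $\eta\ell_0\le\sqrt\Lambda/4$, which gives $\ell_0=o(R)$ and $y_{t_0}\le1/4+o(1)$. After $t_0$, the parameter $y$ grows at an asymptotically constant rate until it reaches $\kappa$. Its average over $(t_0,a]$ exceeds 1, because $x^1_a>x^1_{t_0}$. Hence $y_a\ge3/2$.

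**From one ready round to the next.** Let $a$ be ready. We show that there is a ready round $a'\in[a+N,a+N+3N/\kappa]$ which is saturated or satisfies $W_{a'}\ge2W_a+1$. Moreover, $a'$ is saturated if $a$ is.

*Step 1: coordinate 1 bursts.* Put $\ell=\ell_0+\theta W_a\le2\theta N$. By condition 3, on $[a,a+N/\kappa]$ the quantity $W$ changes either by at most $W_a/4$ or negligibly. Lemma A.1 therefore applies to $(x^1,y)$, with $\Gamma=\kappa$ and $r=R$. The burst ends at a round $b\le a+CN/\kappa^2$ and has mass

$$u\ge c(\kappa\ell+R).$$

In particular, $\eta u\to\infty$.

*Step 2: coordinate 2 responds.* On $[b,a+N]$, as long as $\theta W\le u/4$, we have $y=0$ and $U=(1+o(1))u$. Put

$$\ell'=\gamma u/\theta\ge c\gamma\kappa(\ell_0/\theta+W_a).\tag{9}$$

Let $G'_k$ be the mass of coordinate 2 on $[b,k)$. Its older mass in the buffer is at most $W_b\le2\ell/\theta\le C\ell'/(\gamma\kappa)$. Hence the increment of $z$ before projection is $\frac{\theta\eta}N(\ell'_k-G'_k)$, where $\ell'_k\in[3\ell'/4,5\ell'/4]$.

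While $G'\le\ell'/4$, this increment is at least $\eta\gamma u/(2N)$. So $z$ reaches $\lambda$ in $o(N)$ rounds, and $x^2$ then rises at speed $(\lambda-1)\sigma$. It starts from $x_b^2\ge-(C_0+1)\sigma N$.

*Case A: $\ell'\ge8N/\lambda^2$.* By (9), this includes every saturated $a$. Here $\theta W\le\theta N\le\lambda^2\gamma u/8\le u/4$ holds automatically. If $G'_{a+N}$ were less than $2N/\lambda^2$, the preceding paragraph would give $x^2\ge0$ on $[a+N/2,a+N]$, a contradiction. So $G'_{a+N}\ge2N/\lambda^2$.

*Case B: $\ell'<8N/\lambda^2$.* Then $a$ is not saturated, and $x^2\le-\sigma N/5$ on $[a,b]$. The logit $x^2$ first reaches $-\omega$ at a round $a_2\in[a+N/(6\lambda),a+N/4]$. At that round $z=\lambda$, and the mass of coordinate 2 on $[a,a_2)$ is negligible.

Apply Lemma A.1 to $(x^2,z)$ from round $a_2$, with $\Gamma=\lambda$, level $\ell'$ and $r=R/\sqrt\theta$. This burst ends by round $a+N/2$. Its mass $u'$ satisfies

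$$u'\ge c\lambda\ell'\ge4\ell',\qquad\theta u'\le C(\lambda\gamma u+\lambda^2\sqrt\theta R)\le u/8.$$

The last inequality maintains $\theta W\le u/4$, as required.

*Step 3: the first burst leaves the buffer.* On $[b,a+N]$, the logit $x^1$ falls at a speed between $\sigma$ and $9\sigma/8$. Throughout $[a+N,a+N+3N/\kappa]$, we have $W\ge N/\lambda^2$ in Case A and $W\ge u'$ in Case B. In both cases $\eta\theta W\to\infty$.

Let $a'$ be the next round with $x^1\ge-\omega$. From round $b+N$ on, the burst has left the buffer and $U$ is negligible. So $y$ reaches $\kappa$ within $o(N)$ further rounds. By then $x^1$ has moved by at most $C\sigma N/\kappa$ since round $a+N$, and it lies in $[-2\sigma N,-\sigma N/2]$. It then rises at speed at least $(\kappa-2)\sigma$, which keeps $U$ negligible until $a'$. Thus $a'\le a+N+3N/\kappa$ and $y_{a'}=\kappa$.

In both cases, $x^2\ge-o(\sigma N)$ at some round of $[b,a+N]$. It loses at most $5\sigma N$ from then until $a'$. Conditions 1 and 2 therefore hold at $a'$.

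In Case A, $a'$ is saturated. In Case B, $\gamma U\le2\theta\ell'<\theta W$ from the end of the second burst until $a'$. So $z$ stays zero and $x_{a'}^2\le-\sigma N/2$. Moreover, $[a'-N,a'-N+N/\kappa]\subseteq[a,a_2)$, which gives condition 3. Finally, $W_{a'}\ge\ell'\ge2W_a+1$ by (9).

Each bound on a negligible mass is derived afresh in its own cycle, so the estimates are uniform over cycles.

**Regret.** After $O(\log N)$ cycles, all ready rounds in this sequence are saturated. Their windows are disjoint, and consecutive ones are at most $2N$ rounds apart. For $K\ge CN\log N$, coordinate 2 therefore has total mass at least $K/(4\lambda^2)$. Evaluating the regret of (2) at $y=z=0$ gives at least

$$\Big(\frac\theta{4\lambda^2}-\frac1{4\Lambda}\Big)K.$$

This is a positive constant times $K$ once $\Lambda_0$ is large enough. ∎

### A.6 Proof of Proposition 4.9

Let $E_k=\sum_{j<k}g_j$, $X_k=\sum_{j=1}^k\mu^j$ and $\mathcal G=\{d^{\pi^E}-d^\pi:\pi\text{ a policy}\}$. The set $\mathcal G$ is compact and convex and contains zero. Define

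$$F(E)=\max_{\mu\in\mathcal R}\langle\mu,E\rangle,\qquad\Psi(X)=\max_{g\in\mathcal G}\langle X,-g\rangle\ge0.$$

We first show that $\pi^k$ is nearly optimal for the cumulative reward $X_k$. Let $\Theta^k=\sum_{j\le k}Q^{\pi^{j-1},\mu^j}$, so that $\pi^k\propto e^{\sigma\Theta^k}$. By Jensen's inequality and Hoeffding's lemma, round $j$ increases $\sigma^{-1}\log\sum_ae^{\sigma\Theta_h(s,a)}$ by $V_h^{\pi^{j-1},\mu^j}(s)+O(\sigma)$. Thus

$$\max_a\Theta_h^k(s,a)=\sum_{j\le k}V_h^{\pi^{j-1},\mu^j}(s)+O(1/\sigma+\sigma K).$$

Summing the Bellman equations of the individual rounds shows that $\Theta^k$ satisfies the Bellman optimality equations for $X_k$, up to $o(K)$. The policy $\pi^k$ is greedy for $\Theta^k$ up to $(\log A)/\sigma=o(K)$. Backward induction on $h$ gives

$$\Psi(X_k)+\langle X_k,g_k\rangle=o(K)\quad\text{uniformly in }k\le K.\tag{10}$$

Now take any sequence of instances with $K\to\infty$. Along a subsequence, $\mathcal R$ and $\mathcal G$ converge in Hausdorff distance, and the interpolations of $E_{tK}/K$ and $X_{tK}/K$ converge uniformly to Lipschitz paths $E(t)$ and $X(t)$. Their derivatives converge weakly. We keep the same names for the limiting sets and functions, so $X'\in\mathcal R$ and $E'\in\mathcal G$ almost everywhere.

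Under full replay, $\bar g_k=E_k/k$. Summing (5) over an interval and using $\eta K\to\infty$ gives

$$\int_{t_1}^{t_2}\langle\mu-X'(t),E(t)\rangle\frac{dt}t\le0\qquad(\mu\in\mathcal R,\ 0<t_1<t_2\le1).$$

Hence $X'\in\partial F(E)$ almost everywhere. Likewise, (10) gives $-E'\in\partial\Psi(X)$. By the chain rule for convex functions along Lipschitz paths,

$$\frac d{dt}\big(F(E)+\Psi(X)\big)=\langle X',E'\rangle-\langle E',X'\rangle=0$$

almost everywhere. Both paths start at zero, so $F(E(1))=-\Psi(X(1))\le0$. Along the subsequence, $\mathrm{Regret}/K\to F(E(1))$. Since the sequence of instances was arbitrary, the claim follows. ∎
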